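# The Price of Novelty in Diversified Top-$k$ Search: Random-Walk Distances versus $\ell_p$ Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diversified top-$k$ search asks for at most $k$ nodes, pairwise at distance at least $r$, that maximize a monotone submodular score. In general metrics, constant-factor approximation is hard unless the output may come as close as $r/2$. We determine how much separation must be given up for two standard families of distances.

For commute time and normalized Personalized PageRank on undirected weighted networks, almost none is needed. For every $\varepsilon\in(0,1)$, a deterministic polynomial-time algorithm keeps separation $(1-\varepsilon)r$ and has ratio $\varepsilon/(1+2\sqrt\varepsilon+3\varepsilon)$, whatever the size and degrees of the network. For commute time and small $\varepsilon$, this is optimal up to a factor $O(\log^2(1/\varepsilon))$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

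For $n$ points in $\ell_p$ of unbounded dimension, $1\le p<\infty$, there is a sharp threshold $c_p=\max(2^{1/p},2^{1-1/p})$. Separation $r/c$ allows a constant ratio if $c>c_p$. If $c<c_p$, ratio $2^{-(\log n)^\gamma}$ is impossible for some $\gamma>0$, unless NP has quasi-polynomial-time algorithms.

## I. Introduction

A similarity search should return results that are relevant, cover many attributes, and do not repeat one another. Meng and Shen [1] modeled the first two goals by a submodular function and the third by a lower bound $r$ on pairwise dissimilarity. They showed that this problem contains maximum independent set, and stated an approximation ratio that deteriorates with the degree of the conflict graph.

That hardness uses an arbitrary dissimilarity and an exact threshold. In applications the dissimilarity usually comes from random walks or from an embedding, and $r$ is a tuning parameter that may be missed slightly. This raises a question: how far must $r$ be relaxed before the ratio stops depending on the network?

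For general metrics the answer is a factor of two. A greedy algorithm has a constant ratio at separation $r/2$ [2], while metrics with distances $1$ and $2$ encode independent set [3] at every smaller relaxation. Halving the separation is a high price, and one may hope that the distances used in practice are cheaper.

This paper makes two contributions.

1. **Random-walk distances have no threshold.** On undirected networks, commute time and normalized Personalized PageRank admit ratio $\Omega(\varepsilon)$ at separation $(1-\varepsilon)r$ (Theorem 2). The reason is an elimination ordering that every weighted network possesses, similar to the leaves-first ordering of a tree. For commute time, the dependence on $\varepsilon$ is nearly optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 1).

2. **Every $\ell_p$ has a sharp threshold.** For $1\le p<\infty$ it equals $c_p$, assuming that NP has no quasi-polynomial-time algorithms (Theorems 3 and 5). Below it, even a polylogarithmic factor is out of reach, already for $f(S)=|S|$. The proof lifts any graph defined by a constant number of equality tests to a point set, preserving its independence number up to a known scale and a negligible error (Theorem 4).

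## II. Problem Formulation

### A. Preliminaries

Let $G$ be a connected undirected network on $n$ nodes, with weight matrix $W$ and diagonal degree matrix $D$. We use two dissimilarities. Each is built from a symmetric nonnegative *Green matrix* $g$; see [4] for background.

**Effective resistance.** Fix a root $v_0$. Let $g$ be the inverse of $D-W$ with the row and column of $v_0$ deleted, extended by zeros. The effective resistance is
$$d(u,v)=g_{uu}+g_{vv}-2g_{uv}.$$
Commute time is this quantity multiplied by the total degree, so the two are interchangeable here.

**Normalized Personalized PageRank (PPR).** For a restart probability $\pi_0\in(0,1)$, let $g=(D-(1-\pi_0)W)^{-1}$. Put $d=1-\mathrm{sim}$, where
$$\mathrm{sim}(u,v)=\sqrt{\frac{\mathrm{ppr}(u,v)\,\mathrm{ppr}(v,u)}{\mathrm{ppr}(u,u)\,\mathrm{ppr}(v,v)}}=\frac{g_{uv}}{\sqrt{g_{uu}g_{vv}}}.$$

In both cases, $g_{uv}D_{vv}$ is the expected number of visits to $v$ by a killed random walk from $u$. In the first case the walk is killed on reaching $v_0$. In the second it is killed with probability $\pi_0$ at each step. Let $\varphi_a$ be the probability that this walk first visits a set $O$ at the node $a$. The Markov property gives
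$$g_{uo}=\sum_{a\in O}\varphi_a\,g_{ao}\quad(o\in O),\qquad \sum_{a\in O}\varphi_a\le1.\tag{1}$$

### B. Problem Definition

A set is *$r$-separated* if its distinct members have dissimilarity at least $r$.

**Problem 1.** We are given $n$ nodes, a dissimilarity $d$, a number $r>0$, an integer $k\ge1$, and a value oracle for a monotone submodular $f$ with $f(\emptyset)=0$. Let $\mathrm{OPT}$ be the largest value of an $r$-separated set of at most $k$ nodes. An algorithm has *ratio $\vartheta$ at relaxation $c\ge1$* if it returns an $(r/c)$-separated set $S$ with $|S|\le k$ and $f(S)\ge\vartheta\cdot\mathrm{OPT}$.

The relevance-plus-coverage objective of [1] is such an $f$. Unlike [1], we allow fewer than $k$ results.

**Definition 1.** Nodes $u,v$ *conflict* if $d(u,v)<r/c$; in particular, a node conflicts with itself. An ordering of the nodes is *$L$-sparse* if, for every node $u$ and every $r$-separated set $O$, at most $L$ nodes of $O$ conflict with $u$ and do not precede it.

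**Example 1.** Take a star whose edges have resistance $r/2$, and let $c<2$. The leaves are $r$-separated, and all of them conflict with the center. So a ball can contain arbitrarily many separated nodes. Nevertheless, an ordering that puts the center last is $1$-sparse.

### C. Connection to Embedding-Based Methods

Since $g$ is positive semidefinite, both random-walk dissimilarities are squared Euclidean distances. This fact alone cannot explain Theorem 2. By Theorem 5, general squared Euclidean distances are hard at every relaxation below $2$. Our algorithm relies on the nonnegative coefficients in (1), which a general embedding does not provide.

## III. Algorithms

### A. Random-Walk Dissimilarities

We first show what ratio can be hoped for.

**Theorem 1.** There is a constant $C$ such that the following holds for every sufficiently small fixed $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm for effective resistance has ratio $C\varepsilon\log^2(1/\varepsilon)$ at separation $(1-\varepsilon)r$, even for linear $f$.

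*Proof.* For large constant $\Delta$, approximating independent set in graphs of maximum degree $\Delta$ within a factor $\Omega(\Delta/\log^2\Delta)$ is NP-hard under randomized reductions [5]. Take such a graph, with adjacency matrix $A$ and $\Delta=\lfloor1/(12\varepsilon)\rfloor$. Put $\omega=4\Delta$. Give the edges weight $1$, and join each vertex $v$ to a new root with weight $\omega-\deg v$.

Off the root, $g=(\omega I-A)^{-1}$. The entries of $A^j$ are at most $\Delta^{j-1}$, so those of $\omega g-I-A/\omega$ lie in $[0,\frac1{3\omega}]$. Hence:

- for nonadjacent $u\ne v$, $\frac\omega2d(u,v)\ge1-\frac1{3\omega}$;
- for adjacent $u,v$, $\frac\omega2d(u,v)\le1-\frac2{3\omega}$.

Set $r=\frac2\omega(1-\frac1{3\omega})$. Since $\varepsilon\le\frac1{3\omega}$, adjacent vertices are closer than $(1-\varepsilon)r$. Among sets of original vertices, being $r$-separated, being $(1-\varepsilon)r$-separated and being independent are therefore equivalent. Let $k=n$ and let $f$ count the original vertices. ∎

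Algorithm 1 is the primal-dual stack algorithm of Chekuri and Quanrud [6], with a price $\lambda$ added for the cardinality constraint.

> **Algorithm 1: Ordered stack selection**
>
> **Input:** an $L$-sparse ordering, $L\ge1$, and a price $\lambda>0$.
>
> 1. Start with an empty stack $T$.
> 2. For each node $v$ in order:
>    - let $\mathrm{gain}(v)=f(T+v)-f(T)$;
>    - let $\mathrm{load}(v)$ be the sum of $\mathrm{wt}(u)$ over the $u\in T$ that conflict with $v$;
>    - if $\mathrm{gain}(v)\ge(1+L^{-1/2})\,\mathrm{load}(v)+\lambda$, push $v$ and set $\mathrm{wt}(v)=\mathrm{gain}(v)-\mathrm{load}(v)$.
> 3. Start with $S=\emptyset$ and pop the stack, adding each node that conflicts with no node already in $S$.
> 4. Return $S$, or any $k$ of its nodes if $|S|>k$.

**Lemma 1.** Given an $L$-sparse ordering, the best of $O(\log 2k)$ runs of Algorithm 1 has ratio $1/\Lambda$, where $\Lambda=(1+\sqrt L)^2+2$.

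*Proof.* Let $T$ be the full stack, $U$ its total weight, and $O$ an optimal set. A pushed node has $\mathrm{wt}(v)\ge L^{-1/2}\mathrm{load}(v)$, so $\mathrm{gain}(v)\le(1+\sqrt L)\,\mathrm{wt}(v)$. Thus $f(T)\le(1+\sqrt L)U$. Sparsity gives $\sum_{o\in O}\mathrm{load}(o)\le LU$. By monotonicity and submodularity,
$$\mathrm{OPT}\le f(T)+\sum_{o\in O\setminus T}\mathrm{gain}(o)\le(1+\sqrt L)^2U+k\lambda.\tag{2}$$

Submodularity also gives $f(S')\ge\sum_{v\in S'}\mathrm{gain}(v)$ for every $S'\subseteq T$. Each node of $T\setminus S$ contributes its weight to the load of a later node of $S$, so $\sum_{v\in S}\mathrm{gain}(v)\ge U$. Each pushed node has gain at least $\lambda$. The output therefore has value at least $\min(U,k\lambda)$.

If $\mathrm{OPT}/\Lambda\le k\lambda\le2\,\mathrm{OPT}/\Lambda$, then (2) shows that this minimum is at least $\mathrm{OPT}/\Lambda$. The optimum lies between the best singleton value and $k$ times that value, so repeated doubling finds such a price. ∎

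The main point is that random walks always supply a sparse ordering.

**Lemma 2.** For either random-walk dissimilarity, order the nodes by nonincreasing $g_{uu}$. Let $O$ be an $r$-separated set of at least two nodes, all of which come after $u$. Then
$$\sum_{o\in O}\max\Bigl(0,\,1-\frac{d(u,o)}r\Bigr)\le1.$$

*Proof.* By (1), it suffices to show that $d(u,o)\ge(1-\varphi_o)r$ for each $o\in O$.

For resistance, put $Y=g_{uu}+g_{oo}$. The ordering gives $2g_{oo}\le Y$. For $a\in O\setminus\{o\}$ it gives
$$0\le2g_{ao}=g_{aa}+g_{oo}-d(a,o)\le Y-r.$$
Such an $a$ exists, so $Y\ge r$. Now (1) yields $2g_{uo}\le\varphi_oY+(1-\varphi_o)(Y-r)$. Hence $d(u,o)=Y-2g_{uo}\ge(1-\varphi_o)r$.

For PPR we have $r\le1$, because $O$ has two nodes. Dividing (1) by $\sqrt{g_{uu}g_{oo}}$ gives
$$\mathrm{sim}(u,o)=\sum_{a\in O}\varphi_a\,\mathrm{sim}(a,o)\sqrt{g_{aa}/g_{uu}}\le\varphi_o+(1-\varphi_o)(1-r),$$
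which is the same bound. ∎

For resistance, this ordering simply lists the nodes from farthest to nearest the root.

**Theorem 2.** For effective resistance, commute time or normalized PPR on any connected undirected weighted network, and every $\varepsilon\in(0,1)$, a deterministic polynomial-time algorithm has ratio
$$\frac{\varepsilon}{1+2\sqrt\varepsilon+3\varepsilon}\ \ge\ \frac\varepsilon6$$
at separation $(1-\varepsilon)r$.

*Proof.* Consider an $r$-separated set of nodes that conflict with $u$ and do not precede it. If it has at least two nodes, it does not contain $u$, and each of its nodes contributes more than $\varepsilon$ to the sum in Lemma 2. The ordering is therefore $(1/\varepsilon)$-sparse. Apply Lemma 1. ∎

After one matrix inversion, the algorithm uses $O(n\log 2k)$ oracle calls and $O(n^2\log 2k)$ further operations.

### B. Embedding Dissimilarities

Above the threshold $c_p=\max(2^{1/p},2^{1-1/p})$, a classical packing inequality [7] suffices.

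**Theorem 3.** For points in $\ell_p$, $1\le p<\infty$, and relaxation $c>c_p$, every ordering is $L$-sparse with $L=1/(1-(c_p/c)^p)$. Thus Lemma 1 gives a constant ratio in every dimension.

*Proof.* Let $Z'$ be an independent copy of a scalar random variable $Z$. The linear map $Z\mapsto Z-Z'$ has norm at most $2$ on $L_1$ and $L_\infty$, and at most $\sqrt2$ on $L_2$. Riesz–Thorin interpolation gives $\mathbb E|Z-Z'|^p\le c_p^p\,\mathbb E|Z|^p$.

Suppose that $j$ points of an $r$-separated set conflict with $u$. Apply the inequality to each coordinate of $o-u$, with $o$ uniform among these points, and sum. This gives $(1-1/j)r^p\le c_p^p(r/c)^p$, so $j\le L$. ∎

## IV. Reduction Setup

We now show that the threshold in Theorem 3 cannot be lowered. Write $\alpha(X)$ for the independence number of a graph $X$.

**Definition 2.** A graph is an *equality graph of arity $a$* if each vertex $u$ has labels $\ell_1(u),\dots,\ell_a(u)$, and there is a family $\mathcal P$ of proper subsets of $[a]$ such that $u,v$ are adjacent exactly when $\{i:\ell_i(u)=\ell_i(v)\}\in\mathcal P$.

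**Theorem 4.** Fix $1\le p<\infty$, $1\le c<c_p$ and $a$. Given a labeled equality graph $X$ of arity $a$ with $N$ vertices, $N$ sufficiently large, and a seed of $\mathrm{polylog}\,N$ bits, one can compute in time $2^{\mathrm{polylog}\,N}$ a set $P$ of integer points in $\ell_p$ and numbers $r,Q$. The numbers do not depend on the seed, and:

1. for every seed, $P$ has an $r$-separated subset of size $Q\,\alpha(X)$;
2. for at least half of the seeds, every $(r/c)$-separated subset of $P$ has size at most $Q(\alpha(X)+1/N)$.

Each vertex will be replaced by many twins, and each twin by a coset of a binary code. Signatures separate different nonadjacent twins, and a BCH code separates the points of one twin.

Fix $\eta\in(0,1/4)$ with
$$(1-2\eta)\,c_p^p>(1+2^{p+1}\eta)\,c^p,\tag{3}$$
and let $h=\lceil(\log_2N)^2\rceil$. We call the elements of $[h]$ *slots*.

### A. Signatures

Let $\Sigma$ be an alphabet of size $2^{\lceil2(a+1)/\eta\rceil}$. Greedy selection gives at least $2^h$ words in $\Sigma^h$, any two of which agree in at most $\eta h/(a+1)$ slots. Indeed, each chosen word excludes at most a fraction $2^h|\Sigma|^{-\eta h/(a+1)}\le2^{-h}$ of all words.

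Define a simple graph $B$ on $\Sigma^{\{0,\dots,a\}}$ together with an apex. Two tuples are adjacent if the set of positions in $[a]$ where they agree belongs to $\mathcal P$. The apex is adjacent to every tuple. The edge set $E$ of $B$ has constant size.

Replace each vertex of $X$ by $J$ *twins*, where $J$ is fixed below and satisfies $NJ\le2^h$. Twins inherit labels and adjacency, so twins of the same vertex are nonadjacent. Give each twin $x$ the extra label $\ell_0(x)=x$. In each position $0,\dots,a$, encode distinct labels by distinct words of the greedy code. Reading the $j$th symbols gives a vertex $\pi_j(x)$ of $B$.

For twins $x\ne y$, call slot $j$ *faithful* if $\pi_j(x)$ and $\pi_j(y)$ agree in exactly the positions where the labels agree. At least $(1-\eta)h$ slots are faithful. In a faithful slot, $\pi_j(x)\ne\pi_j(y)$, and these vertices are adjacent in $B$ exactly when $x,y$ are adjacent.

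### B. The Code

Let $\kappa=\lceil(1-2\eta)h\rceil$. Let $b$ be the least integer of the form $2^i-1$ exceeding $h|E|$. Put
$$q=(b+1)^{\lceil12/\eta\rceil},\qquad m=(q-1)/b,\qquad \Gamma=\mathbb F_q^{\kappa}.$$
The subgroup of $b$th powers in $\mathbb F_q^*$ has $b$ cosets, each of size $m$. To $\beta\in\mathbb F_q^*$ attach the *column* $(\beta,\beta^3,\dots,\beta^{2\kappa-1})\in\Gamma$. We use two standard facts [8].

- **BCH bound.** No nonempty set of at most $2\kappa$ columns sums to zero.
- **Weil bound.** A polynomial $F$ over $\mathbb F_q$ of odd degree $e$ satisfies $|\sum_{\beta\in\mathbb F_q}(-1)^{\mathrm{Tr}F(\beta)}|\le(e-1)\sqrt q$.

On columns, a nontrivial additive character $\psi$ of $\Gamma$ has the form $(-1)^{\mathrm{Tr}F(\beta)}$, where $F$ has odd degree less than $2\kappa$. Apply the Weil bound to $F(\beta_0\beta^b)$, which also has odd degree. On the coset of any $\beta_0$, we get
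$$|\text{average of }\psi|^2\le16\kappa^2b^2/q\le b^6/q\le q^{-1+\eta/2}.\tag{4}$$

Assign a separate coset $I_{j,e}$ to each $(j,e)\in[h]\times E$. Inside one further coset, choose a set $I_0$ of $m_0=32\kappa\log_2q$ elements on which every nontrivial $\psi$ equals $-1$ at least $m_0/4$ times.

Such a set exists. By (4), each nontrivial $\psi$ equals $-1$ on at least $3/8$ of the coset. By Hoeffding's inequality, a random $m_0$-subset fails for this $\psi$ with probability at most $e^{-m_0/32}<1/|\Gamma|$. We find $I_0$ by exhaustive search.

Let $\mathcal Z=\mathbb F_2^M$ have coordinates $I_0\cup\bigcup I_{j,e}$, so that $h\le M\le q=\mathrm{polylog}\,N$. Let $\mathcal Z_0$ be the subspace supported on $I_0$. The linear map $H:\mathcal Z\to\Gamma$ sums the columns of the nonzero coordinates. No nontrivial character is identically $1$ on $H\mathcal Z_0$, so $H\mathcal Z_0=\Gamma$.

### C. The Point Set

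View a vector in $\mathbb F_2^{[h]\times E}$ as one edge set of $B$ per slot. Let $\mathcal C$ be the subspace in which every one of these edge sets has all degrees even. Let $\mathrm{sp}(x)$ consist, in slot $j$, of the edge from the apex to $\pi_j(x)$.

Let $\tau:\mathcal Z\to\mathbb F_2^{[h]\times E}$ record the parity of each block $I_{j,e}$, and put $\mathcal Y=\tau^{-1}(\mathcal C)$. The seed assigns a *syndrome* $s_x\in\Gamma$ to each twin. Define
$$P_x=\{z\in\mathcal Z:\ \tau(z)\in\mathrm{sp}(x)+\mathcal C,\ Hz=s_x\},\qquad P=\bigcup_xP_x.$$
The sets $P_x$ are disjoint, because every pair of twins has a faithful slot. Each has size $|\mathcal Y|/|\Gamma|$. Put $Q=J|\mathcal Y|/|\Gamma|$.

For $w\in\mathcal Z$, let $|w_0|$ and $|w_j|$ count its ones in $I_0$ and in the blocks of slot $j$. We place $\mathcal Z$ in $\ell_p$ so that the $p$th power of the distance from $z$ to $z'$ is a fixed multiple of $\mathrm{cost}(z+z')$, as follows.

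**For $p\le2$**, use the $0/1$ vectors themselves. The cost is the Hamming weight.

**For $p>2$**, create a coordinate $\sum_i\pm z_i$ for each slot and each choice of signs on its $|E|m$ bits. Also create $2^{|E|m}$ copies of $2z_i$ for each $i\in I_0$. Writing $R_i$ for a sum of $i$ independent random signs, we get
$$\mathrm{cost}(w)=2^p|w_0|+\sum_{j=1}^h\mathbb E\bigl|R_{|w_j|}\bigr|^p.$$

By (3), we can choose a rational $r$ with two properties:

- cost at least $(1-2\eta)c_p^ph$ implies distance at least $r$;
- cost at most $(1+2^{p+1}\eta)h$ implies distance less than $r/c$.

### D. Parameter Settings

Set
$$\zeta=\frac{\eta}{|E|^{\lceil p\rceil}},\qquad t=\frac{\zeta h}{4(m_0+h)},\qquad K=\Bigl\lceil\frac{\ln(2N^3)}t\Bigr\rceil,$$
$$\theta=\frac{22^{-2K}}{16},\qquad J=\lceil4M/\theta\rceil,\qquad\delta=e^{-\zeta h/64}.$$
We have $1/t=O(\log\log N)$, so $K=o(h)$. For large $N$ it follows that
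$$NJ\le2^h,\qquad72\delta^2\le\theta^3,\qquad 2N^2KJ\le2^M.\tag{5}$$

The syndromes are the values, at distinct points, of a uniformly random polynomial of degree at most $2M$ over a field of size $|\Gamma|\ge NJ$. They are uniform and $(2M+1)$-wise independent. The seed has $\mathrm{polylog}\,N$ bits, and the construction takes time $2^{\mathrm{polylog}\,N}$.

## V. Results and Analysis

### A. Independent Sets Give Separated Sets

**Lemma 3.** If $x,y$ are equal or nonadjacent twins, then distinct points $z\in P_x$ and $z'\in P_y$ are at distance at least $r$.

*Proof.* Put $w=z+z'$. Call a nonzero coordinate of $w$ *heavy* if it lies in $I_0$ or in a slot with $|w_j|\ge2$. We first show that there are at least $2(1-2\eta)h$ heavy coordinates.

If $x=y$, then $Hw=0$, so $w$ has more than $2\kappa$ ones. Also $\tau(w)\in\mathcal C$, so no slot contains exactly one of them.

If $x\ne y$, consider a faithful slot $j$. The odd-degree vertices of $\tau(w)$ in that slot are the distinct nonadjacent vertices $\pi_j(x),\pi_j(y)$. Hence $|w_j|\ge2$.

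It remains to show that the cost is at least $c_p^p/2$ per heavy coordinate. This is immediate for $p\le2$. For $p>2$ we need
$$\mathbb E|R_i|^p\ge2^{p-2}\,i\qquad(i\ge2).$$
For even $i$, the bound $|R_i|^p\ge2^{p-2}R_i^2$ holds pointwise. For odd $i\ge3$, reweight the distribution by $R_i^2/i$. Under the new distribution, $|R_i|=1$ with probability at most $1/3$, and otherwise $|R_i|\ge3$. Jensen's inequality gives $\mathbb E|R_i|^p/i\ge3^{2(p-2)/3}\ge2^{p-2}$. ∎

Taking all twins of a maximum independent set proves part 1 of Theorem 4.

### B. Random Moves between Adjacent Twins

A *selector* $\sigma$ chooses one coordinate from every block $I_{j,e}$. It defines a linear map $\iota_\sigma:\mathbb F_2^{[h]\times E}\to\mathcal Z$ with $\tau\iota_\sigma=\mathrm{id}$.

For adjacent twins $x,y$ and $\rho\in[0,1]$, define a distribution $\mu^\rho_{xy}$ on $\mathcal Z$ as follows.

1. Mark each coordinate of $I_0$ and each slot independently with probability $1-\rho$.
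2. Let $w_0\in\mathcal Z_0$ be uniform on the marked coordinates and zero elsewhere.
3. Form $A\in\mathbb F_2^{[h]\times E}$. In slot $j$, take a fixed shortest path of $B$ from $\pi_j(x)$ to $\pi_j(y)$. If the slot is marked, add a uniformly random edge set with all degrees even.
4. Output $w_0+\iota_\sigma(A)$, for an independent uniform selector $\sigma$.

Call the move *short* if there are at most $\zeta h$ marks. A marked coordinate or slot costs at most $|E|^p$. An unmarked slot costs $1$ if it is faithful, and at most $2^p$ otherwise. A short move therefore costs at most $(1+2^{p+1}\eta)h$, and so joins conflicting points. Let $\nu^\rho_{xy}$ be the part of $\mu^\rho_{xy}$ contributed by short moves, without renormalization.

We use the values $\rho_i=1-t(1+i/K)$ for $i=1,\dots,K$. At each of them the expected number of marks is at most $\zeta h/2$. Chernoff's bound and $m_0\ge h$ give
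$$\Pr[\text{not short}]\le e^{-\zeta h/6}\le\delta,\qquad \rho_i^{m_0/8}\le e^{-tm_0/8}\le\delta.\tag{6}$$

Write $\chi_\xi(w)=(-1)^{\xi\cdot w}$ and $\hat\nu(\xi)=\sum_w\nu(w)\chi_\xi(w)$. For each character $\psi$ of $\Gamma$, define $\xi_\psi$ by $\psi\circ H=\chi_{\xi_\psi}$. These vectors form a subspace with $|\Gamma|$ elements.

From each coset of this subspace choose a vector minimizing $|\xi_0|$, and let $\mathcal R$ be the set of chosen vectors. Every nonzero $\xi_\psi$ has at least $m_0/4$ ones in $I_0$. Therefore
$$\xi\notin\mathcal R\ \Longrightarrow\ |\xi_0|\ge m_0/8.\tag{7}$$
In particular, $0\in\mathcal R$.

For a nonnegative measure $\nu$ on $\mathcal Z$, define
$$D_\nu(\xi,s)=|\Gamma|\sum_{w:\,Hw=s}\nu(w)\chi_\xi(w)=\sum_\psi\psi(s)\,\hat\nu(\xi+\xi_\psi).$$
Note that $|D_\nu(\xi,s)|\le D_\nu(0,s)$. Below, $\|\cdot\|$ is the $L_2$ norm over uniform $s\in\Gamma$.

**Lemma 4.** Let $\mu=\mu_{xy}^{\rho_i}$ and $\nu=\nu_{xy}^{\rho_i}$. For every $\xi\in\mathcal R$,
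$$\|D_\nu(\xi,\cdot)-\hat\mu(\xi)\|\le3\delta.$$

*Proof.* Condition on everything except $\sigma$. The vector $A$ is nonzero in every faithful slot. So the syndrome of the move is a constant plus at least $(1-\eta)h$ independent columns, each uniform in a coset. By Parseval's identity and (4), the conditional law satisfies
$$\|D(0,\cdot)\|^2\le1+q^{\kappa}q^{-(1-\eta/2)(1-\eta)h}\le2.$$
By the triangle inequality, a mixture of such laws has $\|D(\xi,\cdot)\|$ at most $\sqrt2$ times its mass. With (6), this gives $\|D_{\mu-\nu}(\xi,\cdot)\|\le\sqrt2\,\delta$.

The same bound applies to the law $\mu'$ of $\iota_\sigma(A)$, which has mass $1$. For every $\xi'$ we have $\hat\mu(\xi')=\rho_i^{|\xi'_0|}\hat\mu'(\xi')$. By (6) and (7),
$$\|D_\mu(\xi,\cdot)-\hat\mu(\xi)\|^2=\sum_{\psi\ne1}\hat\mu(\xi+\xi_\psi)^2\le\delta^2\|D_{\mu'}(\xi,\cdot)\|^2\le2\delta^2.$$
Adding the two errors proves the lemma. ∎

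In the notation of Lemma 4, let
$$\mathrm{err}_{xy}(\xi)=D_\nu(\xi,s_x+s_y)-\hat\mu(\xi).$$
Call $(x,y)$ *bad for $(i,\xi)$* if $|\mathrm{err}_{xy}(\xi)|>\theta$ or $|\mathrm{err}_{xy}(0)|>\theta$.

**Lemma 5.** At least half of the seeds have the following property. For every ordered edge $uv$ of $X$, every $i\in[K]$, every $\xi\in\mathcal R$ and every twin $x$ of $u$, at most $\theta J$ twins $y$ of $v$ make $(x,y)$ bad for $(i,\xi)$.

*Proof.* By Lemma 4, Markov's inequality and (5), a pair is bad with probability at most $18\delta^2/\theta^2\le\theta/4$. For fixed $x$, the sums $s_x+s_y$ are $2M$-wise independent. Count the sets of $2M$ bad pairs and use $\theta J\ge4M$. The probability of more than $\theta J$ bad pairs is at most
$$\binom J{2M}\Bigl(\frac\theta4\Bigr)^{2M}\Big/\binom{\lceil\theta J\rceil}{2M}\le\Bigl(\frac2\theta\cdot\frac\theta4\Bigr)^{2M}=4^{-M}.$$
There are at most $N^2K2^MJ$ choices of $(uv,i,\xi,x)$. A union bound and (5) finish the proof. ∎

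### C. Separated Sets Give Independent Sets

A separated set forbids only short moves, which correspond to $\rho$ near $1$. To extract an independent set we need the fully random moves at $\rho=0$. The next lemma passes from one to the other.

**Lemma 6.** Let $\Phi$ be a polynomial with $|\Phi|\le1$ on the closed complex unit disk. If $|\Phi(\rho_i)|\le22^{-K}$ for all $i\in[K]$, then $|\Phi(0)|\le N^{-3}$.

*Proof.* The function $\Pi(\rho)=\prod_i\frac{\rho-\rho_i}{1-\rho_i\rho}$ has modulus $1$ on the unit circle. Integrate $\Phi(\rho)/(\rho\,\Pi(\rho))$ around that circle. The residue theorem gives
$$|\Phi(0)|\le|\Pi(0)|\Bigl(1+\sum_i\frac{|\Phi(\rho_i)|}{\rho_i\,|\Pi'(\rho_i)|}\Bigr).$$
We have $|\rho_i-\rho_j|=t|i-j|/K$ and $1-\rho_i\rho_j\le4t$. Hence
$$|\Pi'(\rho_i)|\ge\frac{(i-1)!\,(K-i)!}{(4K)^{K-1}}.$$
Since $\rho_i\ge1/2$,
$$\sum_i\frac1{\rho_i|\Pi'(\rho_i)|}\le\frac{2(8K)^{K-1}}{(K-1)!}\le2(8e)^{K-1}\le22^K.$$
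Thus $|\Phi(0)|\le2|\Pi(0)|\le2(1-t)^K\le N^{-3}$. ∎

*Proof of Theorem 4, part 2.* Fix a seed as in Lemma 5 and an $(r/c)$-separated set $S\subseteq P$. Define
$$F_x=|\Gamma|\,\mathbf 1_{S\cap P_x},\qquad \hat F_x(\xi)=(|\mathcal Y||\mathcal Z|)^{-1/2}\sum_zF_x(z)\chi_\xi(z).$$
Since $Hz=s_x$ on $P_x$, we have $\hat F_x(\xi+\xi_\psi)=\psi(s_x)\hat F_x(\xi)$. Parseval's identity then gives
$$\sum_{\xi\in\mathcal R}\hat F_x(\xi)^2=\frac{|S\cap P_x|}{|P_x|}\le1.\tag{8}$$
For a measure $\nu$, it also gives
$$\begin{aligned}T_{xy}(\nu)&:=\frac1{|\mathcal Y|}\sum_{z,w}F_x(z)\,\nu(w)\,F_y(z+w)\\&=\sum_{\xi\in\mathcal Z}\hat F_x(\xi)\hat F_y(\xi)\,\hat\nu(\xi)=\sum_{\xi\in\mathcal R}\hat F_x(\xi)\hat F_y(\xi)\,D_\nu(\xi,s_x+s_y).\end{aligned}\tag{9}$$

*Step 1: a bounded polynomial.* Fix an edge $uv$ of $X$. Let $x,y$ be independent uniform twins of $u,v$, and put
$$\Phi_{uv}(\rho)=\mathbb E_{x,y}\sum_{\xi\in\mathcal R}\hat F_x(\xi)\hat F_y(\xi)\,\hat\mu_{xy}^\rho(\xi).$$
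For a fixed selector, each slot and each coordinate of $I_0$ contributes a factor $\pm1$ or $\pm\rho$ to the Fourier coefficient. So $\hat\mu^\rho_{xy}(\xi)$ is an average of signed monomials in $\rho$. By (8) and Cauchy–Schwarz, $|\Phi_{uv}|\le1$ on the unit disk.

*Step 2: the polynomial is small at $\rho_i$.* Since $S$ is separated, $T_{xy}(\nu^{\rho_i}_{xy})=0$. There are two cases for a pair $(x,y)$.

- If $|\mathrm{err}_{xy}(0)|\le\theta$, then $D_\nu(0,s_x+s_y)\le2$, so $|\mathrm{err}_{xy}(\xi)|\le3$ for all $\xi$. By (9), the inner sum in $\Phi_{uv}(\rho_i)$ equals $-\sum_{\xi\in\mathcal R}\hat F_x(\xi)\hat F_y(\xi)\,\mathrm{err}_{xy}(\xi)$.
- Otherwise the pair is bad for every $\xi$, and we use $|\hat\mu^{\rho_i}_{xy}|\le1$.

Together these give
$$|\Phi_{uv}(\rho_i)|\le\sum_{\xi\in\mathcal R}\mathbb E_{x,y}\,|\hat F_x(\xi)\hat F_y(\xi)|\,\bigl(\theta+3\cdot\mathbf 1[(x,y)\text{ bad for }(i,\xi)]\bigr).$$
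By Lemma 5, Cauchy–Schwarz and the independence of $x,y$, the term for $\xi$ is at most
$$(\theta+3\sqrt\theta)\,\bigl(\mathbb E_x\hat F_x(\xi)^2\bigr)^{1/2}\bigl(\mathbb E_y\hat F_y(\xi)^2\bigr)^{1/2}.$$
Summing over $\xi$ and using (8), we get $|\Phi_{uv}(\rho_i)|\le4\sqrt\theta=22^{-K}$. By Lemma 6, $\Phi_{uv}(0)\le N^{-3}$.

*Step 3: decoding at $\rho=0$.* The transform of $\mu^0_{xy}$ vanishes unless $\xi_0=0$. By (7) it is supported on $\mathcal R$, so (9) gives $\Phi_{uv}(0)=\mathbb E_{x,y}T_{xy}(\mu^0_{xy})$.

Given $\sigma$, the move at $\rho=0$ is uniform on $\iota_\sigma(\mathrm{sp}(x)+\mathrm{sp}(y))+\mathcal K_\sigma$, where
$$\mathcal K_\sigma=\mathcal Z_0+\iota_\sigma(\mathcal C)\subseteq\mathcal Y.$$
Choose a uniform selector $\sigma$ and a uniform $z\in\mathcal Y$, common to all twins, and define
$$\phi_x=\mathbb E_{w\in\mathcal K_\sigma}\,F_x\bigl(z+\iota_\sigma(\mathrm{sp}(x))+w\bigr).$$
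These random variables have three properties.

- They lie in $[0,1]$, because $Hw$ is uniform on $\Gamma$.
- $\mathbb E\,\phi_x=|S\cap P_x|/|P_x|$.
- $\mathbb E\,\phi_x\phi_y=T_{xy}(\mu^0_{xy})$ for adjacent twins, because averaging over the subspace $\mathcal K_\sigma$ is an orthogonal projection.

Let $\phi_u$ be the average of $\phi_x$ over the twins of $u$. Then $\sum_u\mathbb E\,\phi_u=|S|/Q$, and $\mathbb E\,\phi_u\phi_v\le N^{-3}$ on every edge.

Given $(\sigma,z)$, select each vertex $u$ of $X$ independently with probability $\phi_u$. Then delete one endpoint of each edge with both ends selected. What remains is independent, so
$$\alpha(X)\ge\mathbb E\Bigl[\sum_u\phi_u-\sum_{uv\in E(X)}\phi_u\phi_v\Bigr]\ge\frac{|S|}Q-\frac1N.$$
This proves part 2. ∎

### D. Hardness below the Threshold

**Theorem 5.** For every $1\le p<\infty$ and $1\le c<c_p$, there is $\gamma>0$ such that the following holds. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$, no deterministic polynomial-time algorithm for $n$ points in $\ell_p$, with the dimension part of the input, has ratio $2^{-(\log n)^\gamma}$ at relaxation $c$. This holds even for $f(S)=|S|$ and $k=n$.

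*Proof.* Apply the PCP theorem [9] and $\lceil\log n_0\rceil$ parallel repetitions [10] to a 3-CNF formula of size $n_0$. In time $n_0^{O(\log n_0)}$, this yields a bipartite system of two-variable constraints. If the formula is satisfiable, so is the system. Otherwise at most a fraction $n_0^{-c_0}$ of the constraints can be satisfied, for an absolute constant $c_0>0$. Let $m_1$ be the number of constraints.

Form the consistency graph $X$ of [11]. A vertex is a constraint together with a satisfying pair of values. Two vertices are adjacent if they give different values to a common variable. Then $\alpha(X)$ is the largest number of simultaneously satisfiable constraints. The labels (left variable, left value, right variable, right value) make $X$ an equality graph of arity $4$.

Apply Theorem 4 with every seed, and run the supposed algorithm on each point set. The number of seeds and the size of each instance are at most $2^{(\log n_0)^C}$, for a constant $C$. Take $\gamma=1/(2C)$.

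- If the formula is satisfiable, every run returns at least $Qm_12^{-\sqrt{\log n_0}}$ points.
- Otherwise, some run returns at most $2Q\,\alpha(X)\le2Qm_1n_0^{-c_0}$ points.

For large $n_0$, this decides satisfiability in quasi-polynomial time. ∎

## VI. Related Work

Qin, Yu and Chang [12] studied top-$k$ search with pairwise conflicts and additive scores. Meng and Shen [1] added attribute coverage and a walk-based dissimilarity. The closest guarantee for general metrics is the bicriteria greedy algorithm underlying GIST [2], which halves the separation. Anand et al. [13] give search data structures under separation constraints. We know of no earlier constant ratio for commute time at a relaxation below $2$.

Orderings in which later neighborhoods have small independent sets were studied by Akcoglu et al. [14] and by Ye and Borodin [15]. Chekuri and Quanrud [6] extended their algorithms to submodular objectives, and Lemma 1 is a small adaptation of that analysis. The new ingredient in Theorem 2 is Lemma 2. Theorem 3 is a direct consequence of known $\ell_p$ packing bounds [7].

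Codes with many words just beyond half their minimum distance were used for hardness by Dumer, Micciancio and Sudan [16]. Khot [17] used random cosets of BCH codes for a similar purpose. Karthik and Manurangsi [18] realized dense bipartite graphs geometrically with codes in order to study closest pair. Theorem 4 requires more, because it must control every separated subset of the point set.

Three further ingredients have precedents. Equality-based adjacency labels appear in [19]. The parity structure in each slot is a $\mathbb Z_2$-homology cover, whose geometry was exploited in [20]. Lemma 6 is a standard kind of estimate for bounded analytic functions; compare [21]. For lower bounds on packing unit balls in fixed dimension, see [22].

## VII. Conclusion

The cost of a novelty constraint depends on where the dissimilarity comes from. For commute time and normalized PPR on undirected networks, an arbitrarily small relaxation gives a constant ratio. For $\ell_p$ embeddings, under a standard complexity assumption, the threshold is $\max(2^{1/p},2^{1-1/p})$, and the loss below it is superpolylogarithmic.

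Several questions remain open. Theorems 1 and 2 differ by a factor $O(\log^2(1/\varepsilon))$. The boundary case $c=c_p$ is not settled for $p>1$. Finally, Lemma 2 uses a symmetric Green matrix, so it does not cover directed networks or the fixed-length Panther score used in [1].
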